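# Distributed Strategy Selection Above the Curvature Threshold: A Lottery Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of networked agents must choose among $n$ strategies, subject to individual budgets, to maximize a monotone submodular utility of curvature at most $c$. Rezazadeh and Kia gave a distributed algorithm with ratio $\frac1c(1-e^{-c})-O(1/T)$. Later work approaches $1-c/e$, the best possible constant. We determine how far above this constant the agents can go. For every $0<\epsilon\le 1/128$, our distributed algorithm attains the ratio $1-c/e+c\epsilon$ with high probability. It uses polynomially many communication rounds and $e^{O(\epsilon^2n)}\operatorname{poly}(n/\epsilon)$ value queries. We also prove that $e^{\Omega(\epsilon^2n)}$ queries are necessary, even for a central solver. The best ratio attainable in polynomial time is therefore
$$1-\frac ce+\Theta\Big(c\sqrt{\tfrac{\ln n}{n}}\Big).$$
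The algorithm consists of two gradient ascent stages separated by a lottery. It profits from optimal strategies drawn by chance, without having to identify them.

## 1 Introduction

Consider agents $\mathcal A=\{1,\dots,N\}$ that exchange messages over a connected undirected graph $\mathcal G$ of diameter $d(\mathcal G)$. Agent $i$ owns a strategy set $\mathcal P_i$ and has a budget $1\le\kappa_i\le|\mathcal P_i|$. The strategy sets are disjoint, their union $\mathcal P$ has $n\ge2$ elements, and $\kappa=\sum_i\kappa_i$. Given a value oracle for a normalized monotone submodular function $f$, the team's problem is
$$\max_{\mathcal R\subseteq\mathcal P} f(\mathcal R)\quad\text{subject to}\quad|\mathcal R\cap\mathcal P_i|\le\kappa_i,\quad i\in\mathcal A.\tag{1}$$
We write $f^\star$ for its optimal value.

For a utility of curvature $c$, the sequential greedy algorithm has ratio $1/(1+c)$ [2,3], and the continuous greedy algorithm has ratio $\frac1c(1-e^{-c})$ [4,5]. Following the consensus method of Robey et al. [6], Rezazadeh and Kia [1, Theorem 3.3] decentralized both continuous greedy and its rounding. With $T$ communication rounds and at least $\underline K$ samples per agent and round, their output satisfies
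$$\mathbb E[f(\bar{\mathcal R})]\ge\frac{1-e^{-c}}c\Big(1-\big(2c\kappa\, d(\mathcal G)+\tfrac{c\kappa}2+1\big)\frac\kappa T\Big)f^\star\tag{2}$$
with probability at least $1-2Tne^{-\underline K/(8T^2)}$. Sviridenko, Vondrák and Ward [7] showed that a central solver can approach the better ratio $1-c/e$, and that no larger constant is possible with polynomially many queries. Zhang et al. [8] approach $1-c/e$ over a network when each agent selects one strategy. Recently, Ganz Rozenman et al. [9] matched the ratio $1-1/e$ without discretization or rounding.

These results settle the limit as $n\to\infty$, but not what is attainable on $n$ strategies. Two methods are known to exceed $1-1/e$. Enumerating a constant number of optimal strategies gains order $1/\kappa$ [4,10]. Measured continuous greedy gains order $\min_i\kappa_i/|\mathcal P_i|$ [11,12]. Both gains are only $O(1/n)$ when one agent has $n/2$ strategies, the others have two each, and all budgets are one. Both are $O(n^{-1/2})$ for $\sqrt n$ unit-budget agents with $\sqrt n$ strategies each. On the other side, Li, Liu and Vondrák [13, Theorem B.2] showed that a gain of order $n^{-1/4}$ requires exponentially many queries.

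We close this gap, with constants independent of the curvature. Theorem 3.2 replaces (2) by
$$f(\bar{\mathcal R})\ge\Big(1-\frac ce+c\epsilon\Big)f^\star .$$
This holds with high probability for the realized output, for arbitrary budgets and on every connected graph. The algorithm runs in polynomial time when $\epsilon$ is any constant multiple of $\sqrt{\ln n/n}$. Theorem 4.1 gives the matching lower bound.

Several of our tools are borrowed. The modular decomposition of $f$ is from [7], and exponentially weighted gradients appear in [8,14,15]. The observation that a partly selected strategy is cheaper to increase underlies [11]. Buchbinder, Naor and Wajc [16] also update a fractional solution against inequalities satisfied by the optimum. Random guessing of part of the optimum is used in exponential-time approximation [17]. The new steps are a way to exploit a sample whose optimal members remain unidentified, and a gradient correction that makes a useful sample likely enough.

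## 2 Preliminaries

### 2.1 Notation

Vectors are bold and indexed by $\mathcal P$, and inequalities between them are entrywise. The inner product is $\mathbf x\cdot\mathbf y$, the entrywise product is $\mathbf x\odot\mathbf y$, and $\mathbf 1_{\mathcal S}$ is the indicator of $\mathcal S$. We write $t_+=\max\{t,0\}$ and $\Delta_f(a|\mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$. The base polytope of (1) is
$$\mathcal M=\Big\{\mathbf p\in[0,1]^n:\ \sum_{a\in\mathcal P_i}p_a=\kappa_i,\ i\in\mathcal A\Big\}.$$
Fix an optimal set $\mathcal R^\star$ that exhausts every budget, and put $\mathbf o=\mathbf 1_{\mathcal R^\star}\in\mathcal M$.

A *broadcast* means $d(\mathcal G)$ rounds of maximum consensus, after which every agent knows the announced data. We assume exact real arithmetic and sampling. Ties are broken by a fixed order.

### 2.2 Submodular Functions

The agents know a curvature bound $c\in(0,1]$, meaning that $\Delta_f(a|\mathcal S)\ge(1-c)f(\{a\})$ whenever $a\notin\mathcal S$. The bound $c=1$ is always valid. We assume $f^\star>0$. Following [7], define
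$$\ell_a=(1-c)f(\{a\}),\qquad h(\mathcal S)=f(\mathcal S)-\boldsymbol\ell\cdot\mathbf 1_{\mathcal S}.$$
Then $h$ is normalized, monotone and submodular, with
$$h(\mathcal S)\le cf(\mathcal S),\qquad 0\le\Delta_h(a|\mathcal S)\le cf^\star.\tag{3}$$
Let $\mathcal B_i$ consist of the $\kappa_i$ strategies of agent $i$ with the largest singleton values, and let $\mathcal B=\bigcup_i\mathcal B_i$. Then
$$f(\mathcal B)\ge\boldsymbol\ell\cdot\mathbf 1_{\mathcal B}\ge\boldsymbol\ell\cdot\mathbf o\ge(1-c)f^\star.\tag{4}$$

The multilinear extension $F(\mathbf x)$ is the expected value of $f$ on a set containing each $a$ independently with probability $x_a$. We use two published facts.

* **Pipage rounding** [1,4,18]. Given $\mathbf x\in\mathcal M$, let each agent apply randomized Pipage rounding independently to its own block. This uses no queries and produces a feasible $\mathcal R$ with $\mathbb E[f(\mathcal R)]\ge F(\mathbf x)$. In particular, $F\le f^\star$ on $\mathcal M$.
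* **Sequential greedy** [2]. If the agents fill their budgets greedily, one after another, the resulting value $V$ satisfies $f^\star/2\le V\le f^\star$.

It is convenient to work with intensities instead of probabilities. For $\boldsymbol\lambda\ge\mathbf 0$, let $\Pi(\boldsymbol\lambda)$ contain each $a$ independently with probability $1-e^{-\lambda_a}$. Define
$$\Phi(\boldsymbol\lambda;\mathcal S)=\mathbb E[h(\Pi(\boldsymbol\lambda)\cup\mathcal S)],\qquad\Phi(\boldsymbol\lambda)=\Phi(\boldsymbol\lambda;\emptyset).$$
These functions are nondecreasing, and $\partial_a\Phi(\boldsymbol\lambda)=\mathbb E[\Delta_h(a|\Pi(\boldsymbol\lambda))]$. Submodularity gives
$$\Phi(\boldsymbol\lambda)+\mathbf 1_{\mathcal S}\cdot\nabla\Phi(\boldsymbol\lambda)\ge\Phi(\boldsymbol\lambda;\mathcal S)\ge h(\mathcal S).\tag{5}$$
Write $D(\boldsymbol\lambda)=h(\mathcal R^\star)-\Phi(\boldsymbol\lambda)$. Integrating (5) in the direction $\mathbf o$ yields
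$$D(\boldsymbol\lambda+t\mathbf o)\le e^{-t}D(\boldsymbol\lambda),\qquad t\ge0.\tag{6}$$
Finally, (3) implies $\Phi(\boldsymbol\lambda)\le cF(\mathbf p)\le cf^\star$ whenever $\boldsymbol\lambda\le\mathbf p\in\mathcal M$.

## 3 Decentralized Strategy Selection Above $1-c/e$

In the first stage, the agents compute a point $\mathbf p\in\mathcal M$. They then spend half of their budgets on strategies drawn according to $\mathbf p$. In the second stage, they spend the other half. A drawn strategy already has probability at least $1/2$, so raising its intensity costs at most half as much. This discount is what makes a drawn optimal strategy valuable.

Fix $0<\epsilon\le1/128$. The parameters are
$$\gamma=64\epsilon,\qquad\tau=\frac{1-\gamma}2,\qquad\omega=e^{-1-\gamma/2}+(e^{-1/2}-e^{-1})e^{-\gamma},$$
$$\bar n=1024n,\qquad\mu=\frac{c\epsilon V}{2n},\qquad T=\Big\lceil\frac{288\kappa^2\ln n}{\epsilon^2}\Big\rceil,\qquad\eta=\frac1{6cV}\sqrt{\frac{2\ln n}T}.$$
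The analysis also uses $\delta=c\epsilon f^\star/2$. Proofs omitted from this section are in Appendix A.

### 3.1 Distributed Gradient Ascent Solution

Both stages use the same routine. It takes a fixed vector $\mathbf u$ and a rule for sampling a vector $\mathbf g^j$ at the current point. For $j=1,\dots,T$, it sets
$$\mathbf p^j=\arg\max_{\mathbf p\in\mathcal M}\Big\{\Big(j\mathbf u+\sum_{s<j}\mathbf g^s\Big)\cdot\mathbf p-\frac1\eta\sum_ap_a\ln p_a\Big\}\tag{7}$$
and then samples $\mathbf g^j$. It returns $\mathbf p^j$ for an independent uniform index $j$, common to all agents.

Problem (7) separates over the agents. For $a\in\mathcal P_i$, its solution is
$$p^j_a=\min\Big\{1,\ \alpha_i\exp\Big(\eta ju_a+\eta\sum_{s<j}g^s_a\Big)\Big\},$$
where agent $i$ chooses $\alpha_i$ to meet its budget.

**Lemma 3.1.** *If $\|\mathbf g^j\|_\infty\le6cV$ for every $j$, then $\frac1T\sum_j(\mathbf u+\mathbf g^j)\cdot(\mathbf o-\mathbf p^j)\le\delta$.*

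The samples depend on a starting intensity $\boldsymbol\lambda^0\ge\mathbf 0$ and durations $\boldsymbol\theta\in[0,1]^n$. At a point $\mathbf p$, the agents take a common exponential random variable $t$ of mean one. They draw $\mathcal S\sim\Pi(\boldsymbol\lambda(t))$ and form $\mathbf v$, where
$$\lambda_a(t)=\lambda^0_a+(\theta_a-t)_+p_a,\qquad v_a=\mathbb 1[t<\theta_a]\,\Delta_h(a|\mathcal S).\tag{8}$$
Each agent draws and broadcasts its own part of $\mathcal S$, and evaluates only its own entries of $\mathbf v$.

**Lemma 3.2.** *Let $\mathcal R^\star_t=\{a\in\mathcal R^\star:\theta_a>t\}$. Then*
$$\Phi(\boldsymbol\lambda^0+\boldsymbol\theta\odot\mathbf p)+\mathbb E[\mathbf v]\cdot(\mathbf o-\mathbf p)\ge\int_0^\infty e^{-t}\,\Phi(\boldsymbol\lambda^0;\mathcal R^\star_t)\,dt.$$

The first stage has two goals. It must obtain high utility, and it must not treat any decision of $\mathcal R^\star$ as very unlikely. We measure the two shortfalls by
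$$W(\mathbf p)=\omega D(\tau\mathbf p)+\tau\boldsymbol\ell\cdot(\mathbf o-\mathbf p),$$
$$C(\mathbf p)=\sum_{a\in\mathcal R^\star}\min\Big\{\frac1{p_a},\bar n\Big\}+\sum_{a\notin\mathcal R^\star}\min\Big\{\frac1{1-p_a},\bar n\Big\},$$
with $1/0=\infty$. The agents cannot evaluate $C$, but they can compute
$$b_a(\mathbf p)=\min\Big\{\frac1{p_a},\bar n\Big\}-\min\Big\{\frac1{1-p_a},\bar n\Big\}.$$
This vector controls $C$, because
$$\mathbf b(\mathbf p)\cdot(\mathbf o-\mathbf p)=C(\mathbf p)-\sum_a\big(\min\{1,\bar np_a\}+\min\{1,\bar n(1-p_a)\}\big)\ge C(\mathbf p)-2n.\tag{9}$$

The **first stage** runs (7) with $\mathbf u=\tau\boldsymbol\ell$ and $\mathbf g^j=\omega\mathbf v^j+\mu\mathbf b(\mathbf p^j)$. Here $\mathbf v^j$ is a fresh sample (8) at $\mathbf p^j$, with $\boldsymbol\lambda^0=\mathbf 0$ and all $\theta_a=\tau$.

**Proposition 3.1.** *The point $\mathbf p$ returned by the first stage satisfies*
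$$\mathbb E[W(\mathbf p)+\mu C(\mathbf p)]\le(e^{-1}-3\epsilon)cf^\star+\delta.$$

#### 3.1.1 Distributed lottery and Pipage rounding procedure

The **lottery at $\mathbf q\in\mathcal M$** gives agent $i$ one ticket for each $a\in\mathcal B_i$. With probability $q_a$, this ticket shows $a$. Otherwise it shows a strategy $a'\in\mathcal P_i\setminus\mathcal B_i$, drawn with probability $q_{a'}/Z_i$, where
$$Z_i=\sum_{a'\in\mathcal P_i\setminus\mathcal B_i}q_{a'}=\sum_{a\in\mathcal B_i}(1-q_a).$$
No such draw occurs if $Z_i=0$. All tickets are independent. Let $m_a$ count the tickets showing $a$. Then
$$\mathbb E[\mathbf m]=\mathbf q,\qquad\sum_{a\in\mathcal P_i}m_a=\kappa_i,\qquad m_a\le1\ \text{ for }a\in\mathcal B.$$

The **second stage** runs (7) with $\mathbf u=\boldsymbol\ell/2$ and $\mathbf g^j=\mathbf v^j$. Its samples use
$$\boldsymbol\lambda^0=(\ln2)\,\mathbf m,\qquad\theta_a=\begin{cases}1,&m_a\ge1,\\ 1/2,&m_a=0.\end{cases}$$
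Let $\mathbf p'$ be the returned point, and put $\mathbf z=(\mathbf m+\mathbf p')/2$.

Entries of $\mathbf z$ above one lie outside $\mathcal B$. Each agent lowers them to one and moves the excess to its entries in $\mathcal B_i$, keeping those at most one. There is enough room, since $\sum_{a\in\mathcal B_i}(1-z_a)=\sum_{a\in\mathcal P_i\setminus\mathcal B_i}z_a$. By the choice of $\mathcal B_i$, the resulting $\mathbf x\in\mathcal M$ satisfies
$$x_a\ge\min\{z_a,1\},\qquad\boldsymbol\ell\cdot\mathbf x\ge\boldsymbol\ell\cdot\mathbf z.\tag{10}$$
The agents apply Pipage rounding to $\mathbf x$, and let $\mathcal R$ be the better of the rounded set and $\mathcal B$.

Write $\mathbb P_{\mathbf q}$ and $\mathbb E_{\mathbf q}$ for the experiment consisting of the lottery at $\mathbf q$ and all these later steps. The algorithm uses $\mathbf q=\mathbf p$. In the analysis, we compare it with the lottery at
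$$\tilde{\mathbf p}=(1-\gamma)\mathbf p+\gamma\mathbf o.$$

**Proposition 3.2.** *For every $\mathbf p\in\mathcal M$,*
$$f^\star-\mathbb E_{\tilde{\mathbf p}}[f(\mathcal R)]\le W(\mathbf p)+\delta,\tag{11a}$$
$$f^\star-\mathbb E_{\mathbf p}[f(\mathcal R)]\le W(\mathbf p)+\mu\bar n+\delta.\tag{11b}$$

The agents cannot run the lottery at $\tilde{\mathbf p}$. When $C(\mathbf p)$ is small, however, their own lottery imitates it often enough.

**Lemma 3.3.** *If $C(\mathbf p)<\bar n$, then every event $E$ satisfies*
$$\mathbb P_{\mathbf p}[E]\ge\epsilon^2e^{-2\gamma^2\bar n}\big(\mathbb P_{\tilde{\mathbf p}}[E]-2\epsilon\big).$$

A *trial* consists of the first stage, the lottery at its output, the second stage and the rounding.

**Theorem 3.1 (Optimality gap of one trial).** *A trial always returns a feasible set $\mathcal R$, and*
$$\mathbb P\Big[f(\mathcal R)\ge\Big(1-\frac ce+c\epsilon\Big)f^\star\Big]\ge\tfrac12\epsilon^3\exp(-2^{23}\epsilon^2n).$$

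### 3.2 A Parallel Implementation

Independent trials can share their broadcasts, so repetition adds no communication rounds.

> **Algorithm 1** (inputs: $c$, $\epsilon$ and a failure probability $\zeta\le1/2$)
>
> 1. Broadcast the numbers $|\mathcal P_i|$, $\kappa_i$ and the sets $\mathcal B_i$. Compute $V$ by sequential greedy.
> 2. Set $K=\lceil2\epsilon^{-3}\exp(2^{23}\epsilon^2n)\ln(1/\zeta)\rceil$. Agent 1 draws and broadcasts the common exponential variables and indices for $K$ independent trials.
> 3. Run the first stage of all trials simultaneously.
> 4. Each agent draws its tickets in every trial.
> 5. Run the second stage of all trials simultaneously, and round locally.
> 6. Broadcast the rounded sets. Let $\bar{\mathcal R}$ be the best among them and $\mathcal B$. Agent $i$ adopts $\bar{\mathcal R}\cap\mathcal P_i$.

**Theorem 3.2 (Guarantee and cost of Algorithm 1).** *Let $f$ be normalized, monotone and submodular with curvature at most $c$, and let $0<\epsilon\le1/128$. Algorithm 1 returns a feasible set that, with probability at least $1-\zeta$, satisfies*
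$$f(\bar{\mathcal R})\ge\Big(1-\frac ce+c\epsilon\Big)f^\star.$$
*It uses $O(d(\mathcal G)\kappa^2\epsilon^{-2}\ln n)$ communication rounds. Agent $i$ makes*
$$O\big(|\mathcal P_i|\,\kappa^2\epsilon^{-5}\exp(2^{23}\epsilon^2n)\ln n\,\ln(1/\zeta)\big)$$
*value queries. The remaining computation and the message lengths are at most $K\operatorname{poly}(n/\epsilon)$.*

**Proof.** By Theorem 3.1 and independence, all $K$ trials fail with probability at most $\zeta$. The two stages take $2T$ broadcasts. The other steps take $O(N)$ broadcasts, and $N\le T$. Each sample (8) costs agent $i$ at most $|\mathcal P_i|+1$ queries, giving $O(KT|\mathcal P_i|)$ in total. This dominates its other queries. Every local step of a trial takes time polynomial in $n/\epsilon$. ∎

**Remark 3.1 (Polynomial time).** Fix $A>0$. For all sufficiently large $n$, the choice $\epsilon=A\sqrt{\ln n/n}$ is admissible and makes Algorithm 1 polynomial. The value $A=2^{-12}$ is admissible for every $n\ge2$ and requires $O(n^2\ln(1/\zeta))$ trials. The constants are large, and we have not optimized them. Our aim is the correct order of the gain, uniformly over all teams. On special teams, such as those in which every agent selects a constant fraction of its strategies, the gain of [11] is larger.

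## 4 A Worst-Case Example

We now show that the exponent $\epsilon^2n$ is necessary. The example is a symmetry gap construction [19], with a shift of coordinates as in [13]. To hide the optimum, it needs only an upper-tail bound on the number of optimal strategies in a query.

**Theorem 4.1.** *Let $k\ge6$ be an integer, $n\ge k$ and $c\in(0,1]$. Divide $n$ strategies among $N=\lfloor n/k\rfloor$ unit-budget agents, giving each at least $k$. For every randomized central algorithm making at most $Q$ value queries, there is a normalized monotone submodular $f$ of curvature at most $c$ such that*
$$\mathbb P\Big[f(\bar{\mathcal R})\ge\Big(1-\frac ce+\frac{2c}k\Big)f^\star\Big]\le(Q+1)e^{-N/k}.$$

**Proof.** Put $r=2/k$ and $\sigma=1/k$. For $x\in[0,1]$ and $y\ge0$, let $s=x+y$ and
$$\xi=\max\{x-\sigma,\,rs\},\qquad\upsilon=\min\Big\{\frac{r(y+\sigma)}{1-r},\,rs\Big\},\qquad U(x,y)=(1-\xi)_+(1-\upsilon)_+^{1/r-1}.$$
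If $x\le rs+\sigma$, then $\xi=\upsilon=rs$ and $U=(1-rs)_+^{1/r}$. Otherwise $\xi$ and $\upsilon$ both equal their first arguments, and both are below one. In either region,
$$-\partial_xU=(1-\upsilon)_+^{1/r-1},\qquad-\partial_yU=(1-\xi)_+(1-\upsilon)_+^{1/r-2}.$$
These derivatives are continuous and lie in $[0,1]$. They are nonincreasing in both variables, because $\xi$ and $\upsilon$ are nondecreasing.

Let $\mathcal O$ contain one independent uniformly random strategy of each agent. Define
$$f_{\mathcal O}(\mathcal S)=(1-c)s+c\,(1-U(x,y)),\qquad x=\frac{|\mathcal S\cap\mathcal O|}N,\quad y=\frac{|\mathcal S\setminus\mathcal O|}N.$$
This function is normalized and submodular. Its marginals lie in $[(1-c)/N,\,1/N]$, so it is monotone with curvature at most $c$. Moreover, $f_{\mathcal O}(\mathcal O)\ge1-c\sigma$.

For a fixed $\mathcal S$, the variable $X=|\mathcal S\cap\mathcal O|$ is a sum of independent Bernoulli variables, and $\mathbb E[X]\le|\mathcal S|/k$. Hence $\mathbb E[e^X]\le e^{(e-1)|\mathcal S|/k}\le e^{r|\mathcal S|}$, and
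$$\mathbb P[x>rs+\sigma]\le e^{-N/k}.$$
Outside this event, $f_{\mathcal O}(\mathcal S)$ equals $f_0(\mathcal S)=(1-c)s+c\,(1-(1-rs)_+^{1/r})$, which does not depend on $\mathcal O$.

Fix the algorithm's randomness and run it on $f_0$. Except with probability $(Q+1)e^{-N/k}$ over $\mathcal O$, the two functions agree on all its queries and on its output. In that case the run on $f_{\mathcal O}$ is identical. Its output has $s\le1$, and thus value at most $1-c(1-r)^{1/r}\le1-c\beta$, where $\beta=(1-r)/e\ge\sigma$. Its ratio is at most
$$\frac{1-c\beta}{1-c\sigma}\le1-c(\beta-\sigma)=1-\frac ce+\frac ck\Big(1+\frac2e\Big)<1-\frac ce+\frac{2c}k.$$
Averaging over the algorithm's randomness gives a fixed $\mathcal O$ with the stated property. ∎

For $\epsilon\le1/3$ and $n\ge3/\epsilon$, take $k=\lceil2/\epsilon\rceil$. Attaining $1-c/e+c\epsilon$ with probability $1/2$ then requires
$$Q+1\ge\tfrac12e^{\epsilon^2n/18}.$$
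Polynomially many queries therefore permit only $\epsilon=O(\sqrt{\ln n/n})$, which matches Remark 3.1. The proof uses feasibility of the output only through $|\bar{\mathcal R}|\le N$. It thus also sharpens the $n^{-1/4}$ bound of [13] for a single cardinality constraint.

## 5 Conclusion

A network of agents can exceed the ratio $1-c/e$ on every instance of (1). In the worst case, a gain of $c\epsilon$ costs $e^{\Theta(\epsilon^2n)}$ queries, up to polynomial factors. The gain available in polynomial time has order $c\sqrt{\ln n/n}$, and a central solver cannot improve this order. The leading constant, and the corresponding question for general matroids, are not settled here.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.1.** This is the standard dual averaging argument [20]. On $\mathcal M$, the function $\psi(\mathbf p)=\sum_ap_a\ln p_a$ lies in $[-\kappa\ln n,0]$, and $\psi(\mathbf o)=0$. It is $1/\kappa$-strongly convex in the $1$-norm, since $\sum_aw_a^2/p_a\ge\|\mathbf w\|_1^2/\kappa$.

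Let $\Lambda_j$ be the objective in (7), and put $\beta=\eta\kappa(6cV)^2/2$. For every $\mathbf p\in\mathcal M$,
$$\Lambda_j(\mathbf p)+\mathbf g^j\cdot\mathbf p\le\Lambda_j(\mathbf p^j)-\frac{\|\mathbf p-\mathbf p^j\|_1^2}{2\eta\kappa}+\mathbf g^j\cdot\mathbf p\le\Lambda_j(\mathbf p^j)+\mathbf g^j\cdot\mathbf p^j+\beta.$$
Apply this at $\mathbf p^{j+1}$ for $j<T$, and at $\mathbf o$ for $j=T$. We have $\Lambda_{j+1}(\mathbf p)=\Lambda_j(\mathbf p)+(\mathbf u+\mathbf g^j)\cdot\mathbf p$ and $\Lambda_1(\mathbf p^1)\le\mathbf u\cdot\mathbf p^1+\kappa\ln n/\eta$. Summing therefore gives
$$\sum_j(\mathbf u+\mathbf g^j)\cdot(\mathbf o-\mathbf p^j)\le\frac{\kappa\ln n}\eta+T\beta=6cV\kappa\sqrt{2T\ln n}\le T\delta.\qquad∎$$

**Proof of Lemma 3.2.** Except at finitely many $t$,
$$-\frac d{dt}\big(e^{-t}\Phi(\boldsymbol\lambda(t))\big)=e^{-t}\big(\Phi(\boldsymbol\lambda(t))+\mathbb E[\mathbf v\mid t]\cdot\mathbf p\big).$$
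Integrating gives $\Phi(\boldsymbol\lambda^0+\boldsymbol\theta\odot\mathbf p)=\mathbb E[\Phi(\boldsymbol\lambda(t))+\mathbf v\cdot\mathbf p]$. On the other hand, (5) and monotonicity give
$$\Phi(\boldsymbol\lambda(t))+\mathbb E[\mathbf v\mid t]\cdot\mathbf o\ge\Phi(\boldsymbol\lambda(t);\mathcal R^\star_t)\ge\Phi(\boldsymbol\lambda^0;\mathcal R^\star_t).$$
Average over $t$ and substitute the identity. ∎

**Proof of Proposition 3.1.** By (3), $\|\mathbf g^j\|_\infty\le cf^\star+\mu\bar n\le2cV+4cV$, so Lemma 3.1 applies. Conditionally on $\mathbf p^j$, Lemma 3.2 gives
$$D(\tau\mathbf p^j)\le e^{-\tau}h(\mathcal R^\star)+\mathbb E[\mathbf v^j\mid\mathbf p^j]\cdot(\mathbf o-\mathbf p^j).$$
Together with (9), this yields
$$W(\mathbf p^j)+\mu C(\mathbf p^j)\le\omega e^{-\tau}h(\mathcal R^\star)+2n\mu+\mathbb E[\mathbf u+\mathbf g^j\mid\mathbf p^j]\cdot(\mathbf o-\mathbf p^j).$$
The expectation of the last term, averaged over $j$, is at most $\delta$. Also $2n\mu\le c\epsilon f^\star$ and $h(\mathcal R^\star)\le cf^\star$. Finally, $e^{-1}-e^{-3/2}>0.144$, and $1-e^{-\gamma/2}\ge0.44\gamma$ for $\gamma\le1/2$. Hence
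$$\omega e^{-\tau}=e^{-1}-(e^{-1}-e^{-3/2})(1-e^{-\gamma/2})\le e^{-1}-\frac\gamma{16}=e^{-1}-4\epsilon.\qquad∎$$

**Proof of Proposition 3.2.** First fix the ticket counts $\mathbf m$. For every $a$,
$$1-e^{-\lambda^0_a-\theta_ap'_a}\le\min\{z_a,1\}.$$
For $m_a=0$, this follows from $1-e^{-p'_a/2}\le p'_a/2$. For $m_a=1$, it follows from $1-\frac12e^{-p'_a}\le(1+p'_a)/2$. For $m_a\ge2$, we have $z_a\ge1$. Thus (10) implies
$$F(\mathbf x)\ge\Phi(\boldsymbol\lambda^0+\boldsymbol\theta\odot\mathbf p')+\tfrac12\boldsymbol\ell\cdot(\mathbf m+\mathbf p').$$

Let $\mathcal L=\{a\in\mathcal R^\star:m_a\ge1\}$. The set $\mathcal R^\star_t$ equals $\mathcal R^\star$ for $t<1/2$, equals $\mathcal L$ for $1/2\le t<1$, and is empty afterwards. Lemmas 3.1 and 3.2, followed by Pipage rounding, give
$$\mathbb E[f(\mathcal R)\mid\mathbf m]\ge(1-e^{-1/2})h(\mathcal R^\star)+(e^{-1/2}-e^{-1})\Phi(\boldsymbol\lambda^0;\mathcal L)+e^{-1}\Phi(\boldsymbol\lambda^0)+\tfrac12\boldsymbol\ell\cdot(\mathbf m+\mathbf o)-\delta.$$

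Now let $\mathbf m$ come from the lottery at $\mathbf q$. Given $\mathbf m$, keeping each ticket independently with probability $1/2$ produces a set distributed as $\Pi(\boldsymbol\lambda^0)$. If tickets showing optimal strategies are instead always kept, the set is distributed as $\Pi(\boldsymbol\lambda^0)\cup\mathcal L$. Applying Lemma B.1 to these two rules, we obtain
$$f^\star-\mathbb E_{\mathbf q}[f(\mathcal R)]\le e^{-1}D\Big(\frac{\mathbf q}2\Big)+(e^{-1/2}-e^{-1})D\Big(\frac{\mathbf q+\mathbf o\odot\mathbf q}2\Big)+\tfrac12\boldsymbol\ell\cdot(\mathbf o-\mathbf q)+\delta.\tag{12}$$

For $\mathbf q=\tilde{\mathbf p}$, we have
$$\frac{\mathbf q}2=\tau\mathbf p+\frac\gamma2\mathbf o,\qquad\frac{\mathbf q+\mathbf o\odot\mathbf q}2\ge\tau\mathbf p+\gamma\mathbf o,\qquad\frac{\mathbf o-\mathbf q}2=\tau(\mathbf o-\mathbf p).$$
Since $D$ is nonincreasing, (6) and (12) prove (11a).

If $W(\mathbf p)>cf^\star$, then (11b) follows from (4), because $f(\mathcal R)\ge f(\mathcal B)$. Suppose instead that $W(\mathbf p)\le cf^\star$. For $\mathbf q=\mathbf p$, both arguments of $D$ in (12) dominate $\tau\mathbf p$. The right side of (12) is therefore at most
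$$e^{-1/2}D(\tau\mathbf p)+\tfrac12\boldsymbol\ell\cdot(\mathbf o-\mathbf p)+\delta=\frac{W(\mathbf p)}{1-\gamma}-\Big(\frac\omega{1-\gamma}-e^{-1/2}\Big)D(\tau\mathbf p)+\delta.$$
The coefficient in parentheses lies in $[0,2\gamma]$, since $(1-\gamma)e^{-1/2}\le\omega\le e^{-1/2}$ and $\gamma\le1/2$. Also $D(\tau\mathbf p)\ge-cf^\star$, and $W(\mathbf p)/(1-\gamma)\le W(\mathbf p)+2\gamma cf^\star$. The expression is thus at most $W(\mathbf p)+4\gamma cf^\star+\delta$. This proves (11b), as $4\gamma cf^\star\le512c\epsilon V=\mu\bar n$. ∎

**Proof of Lemma 3.3.** Since $C(\mathbf p)<\bar n$, none of its terms is truncated. In particular, $p_a>0$ on $\mathcal R^\star$ and $p_a<1$ elsewhere. Every lottery outcome possible under $\tilde{\mathbf p}$ is then possible under $\mathbf p$. The later steps depend on the lottery only through $\mathbf m$. So the likelihood ratio of $\mathbb P_{\tilde{\mathbf p}}$ to $\mathbb P_{\mathbf p}$ is $L_1L_2$, where $L_1$ comes from the tickets' initial coin tosses and $L_2$ from the draws outside $\mathcal B$.

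We use the identity $\sum\tilde\nu^2/\nu=1+\sum(\tilde\nu-\nu)^2/\nu$ for probability distributions, summed over the support of $\nu$. For the coin of $a\in\mathcal B$, the last sum is $\gamma^2(1-p_a)/p_a$ if $a\in\mathcal R^\star$, and $\gamma^2p_a/(1-p_a)$ otherwise. Independence gives
$$\mathbb E_{\tilde{\mathbf p}}[L_1]\le\exp\Big(\gamma^2\sum_{a\in\mathcal B\cap\mathcal R^\star}\frac1{p_a}+\gamma^2\sum_{a\in\mathcal B\setminus\mathcal R^\star}\frac1{1-p_a}\Big).$$

For the draws, put $\mathcal O_i=(\mathcal R^\star\cap\mathcal P_i)\setminus\mathcal B_i$. The normalizers of the two lotteries satisfy $\tilde Z_i=(1-\gamma)Z_i+\gamma|\mathcal O_i|$. If $Z_i=0$, then $\mathcal O_i$ is empty and agent $i$ makes no draws under either law. Otherwise, its draw distributions $\nu_a=p_a/Z_i$ and $\tilde\nu_a=\tilde p_a/\tilde Z_i$ satisfy $\tilde\nu_a-\nu_a=\gamma(o_a-|\mathcal O_i|\nu_a)/\tilde Z_i$. Hence
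$$\chi_i:=\sum_a\frac{(\tilde\nu_a-\nu_a)^2}{\nu_a}=\frac{\gamma^2}{\tilde Z_i^2}\Big(\sum_{a\in\mathcal O_i}\frac{Z_i}{p_a}-|\mathcal O_i|^2\Big)\le\frac{2\gamma^2}{\tilde Z_i}\sum_{a\in\mathcal O_i}\frac1{p_a}.$$
The ticket of $a\in\mathcal B_i$ contributes the factor $1+(1-\tilde p_a)\chi_i$ to $\mathbb E_{\tilde{\mathbf p}}[L_2]$. Since $\sum_{a\in\mathcal B_i}(1-\tilde p_a)=\tilde Z_i$,
$$\mathbb E_{\tilde{\mathbf p}}[L_2]\le\exp\Big(2\gamma^2\sum_{a\in\mathcal R^\star\setminus\mathcal B}\frac1{p_a}\Big).$$

The product of the two means is at most $e^{2\gamma^2C(\mathbf p)}$. Apply Markov's inequality to $L_1$ and $L_2$ separately. Outside an event of $\mathbb P_{\tilde{\mathbf p}}$-probability at most $2\epsilon$, we have $L_1L_2\le\epsilon^{-2}e^{2\gamma^2\bar n}$. Removing that event from $E$ proves the lemma. ∎

**Proof of Theorem 3.1.** Feasibility follows from $\mathbf x\in\mathcal M$. Consider an auxiliary trial with the same first stage. It uses the lottery at $\tilde{\mathbf p}$ if $C(\mathbf p)<\bar n$, and the lottery at $\mathbf p$ otherwise. Denote its law by $\tilde{\mathbb P}$.

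In both cases, Proposition 3.2 bounds the conditional mean of $f^\star-f(\mathcal R)$ by $W(\mathbf p)+\mu C(\mathbf p)+\delta$. Proposition 3.1 then gives
$$\tilde{\mathbb E}[f^\star-f(\mathcal R)]\le(e^{-1}-2\epsilon)cf^\star.$$
Let $E$ be the event $f^\star-f(\mathcal R)\le(e^{-1}-\epsilon)cf^\star$. Because $f^\star-f(\mathcal R)\ge0$, Markov's inequality yields
$$\tilde{\mathbb P}[E]\ge1-\frac{e^{-1}-2\epsilon}{e^{-1}-\epsilon}\ge e\epsilon.$$
Conditionally on $\mathbf p$, Lemma 3.3 compares the actual and auxiliary trials when $C(\mathbf p)<\bar n$. Otherwise the two trials coincide, and the same comparison is trivial. Averaging over $\mathbf p$ gives
$$\mathbb P[E]\ge(e-2)\,\epsilon^3e^{-2\gamma^2\bar n}\ge\tfrac12\epsilon^3\exp(-2^{23}\epsilon^2n).\qquad∎$$

## Appendix B: Auxiliary Result

**Lemma B.1 (Thinned tickets).** *Let $\mathbf w\in[0,1]^n$. Run the lottery at $\mathbf q$, and independently keep each ticket with probability $w_a$, where $a$ is the strategy it shows. The set $\mathcal S$ of strategies on kept tickets satisfies $\mathbb E[h(\mathcal S)]\ge\Phi(\mathbf w\odot\mathbf q)$.*

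**Proof.** Let $\pi^s_a$ be the probability that ticket $s$ shows $a$ and is kept. Then $\sum_s\boldsymbol\pi^s=\mathbf w\odot\mathbf q$. Condition on the set $\mathcal S'$ contributed by the other tickets. Ticket $s$ contributes at most one strategy, so the conditional expected value is
$$h(\mathcal S')+\sum_a\pi^s_a\,\Delta_h(a|\mathcal S')\ge\mathbb E[h(\mathcal S'\cup\Pi(\boldsymbol\pi^s))].$$
The inequality uses submodularity, monotonicity and $1-e^{-t}\le t$. We can therefore replace the tickets, one at a time, by independent sets $\Pi(\boldsymbol\pi^s)$ without increasing the expectation. Their union is distributed as $\Pi(\mathbf w\odot\mathbf q)$. ∎
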